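# Free-form Flow Training Is Ill-Posed, and Completing a Square Makes It Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-form flows train an unconstrained encoder by maximum likelihood, with the Jacobian of a learned decoder standing in for the inverse of the encoder's Jacobian. A large reconstruction weight is believed to make this substitution safe. We show that, on the functional level, no weight does. In every dimension $d\ge2$ there are a log-concave data distribution and an exactly inverse encoder–decoder pair, arbitrarily close to the identity, from which training is ill-posed for all reconstruction weights and learning rates. We remove the defect by replacing the linear trace surrogate with a least-squares surrogate that uses the same number of Jacobian products. For the new loss we prove global convergence. For any smooth positive data and latent densities on a torus, and a sufficiently fast decoder, both networks stay invertible for all time and converge exponentially to an exact normalizing flow.

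## 1 INTRODUCTION

A normalizing flow needs an inverse for sampling and a Jacobian determinant for training. Free-form flows (Draxler et al., 2024) obtain the inverse, and the gradient of the log-determinant, from a second network. This decoder is tied to the encoder by a reconstruction loss with weight $\beta$. Neither network has to be invertible by design.

The theory supporting the method describes where training may stop. Its main theorem assumes an invertible encoder and shows that critical points with zero reconstruction loss are exact flows. It does not say whether training reaches such a point, whether invertibility survives on the way, or how $\beta$ should be chosen. These questions matter because the decoder lags behind the encoder, so the surrogate gradient is biased whenever the encoder moves. The usual advice is to raise $\beta$ until training is stable.

We study these questions for the training dynamics in function space, which models an architecture of unlimited capacity. The lag turns out to be harmful in directions that the loss does not see. In dimension two or more, the encoder can be composed with a measure-preserving map and the decoder with its inverse. This changes neither the likelihood nor the reconstruction loss. The lagging Jacobian can amplify such perturbations at a rate that grows without bound in their frequency.

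The remedy is one line of the algorithm. With $J_f,J_g$ the two Jacobians and $v$ the random probe, we replace

$$-v^TJ_f\,\mathtt{SG}(J_gv)\qquad\text{by}\qquad \tfrac12\,\big|J_f\,\mathtt{SG}(J_gv)-2v\big|^2 .$$

Our contributions are the following:

- We give one data distribution and one initialization for which free-form flow training is ill-posed at every $\beta$ and every learning rate (Section 4.1).
- We show that the least-squares surrogate makes training well-posed for all hyperparameters (Section 4.2).
- We prove that training with it converges to an exact flow, however far the data is from the initial model. Invertibility during training is part of the conclusion (Section 4.3).
- We transfer both results to finite architectures of growing size (Section 4.4).

## 2 RELATED WORK

Keller et al. (2021) use learned layer-wise inverses to approximate log-determinant gradients, and remark that no convergence guarantee is known for this approach. Sorrenson et al. (2024a), building on Caterini et al. (2021), do the same for whole networks. Draxler et al. (2024) treat the dimension-preserving case and Sorrenson et al. (2024b) treat manifolds, including tori. Rafae and Landwehr (2026) study when the surrogate and reconstruction gradients are aligned, and switch between two surrogates accordingly. We know of no earlier theorem on well-posedness or convergence of these dynamics.

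Both Keller et al. and Draxler et al. mention a penalty on the mismatch of the two Jacobians; the latter find it unnecessary in practice. Our surrogate amounts to such a penalty, applied to the encoder alone and with weight $\frac12$. The resulting update resembles a step of the matrix inversion iteration of Schulz (1933).

Shen et al. (2026) and Nath et al. (2026) analyze stop-gradient training of flow maps in function space, and we model training in the same way. With an exact inverse, likelihood training in this model reduces to a Fokker–Planck equation (Jordan et al., 1998; Evans et al., 2005). Its transport map is the probability flow of Kim and Milman (2012) and Song et al. (2021). Cheng et al. (2023) use this gradient flow to analyze block-wise training of invertible networks.

Our negative result belongs to the theory of hyperbolic equations with coinciding characteristics, where lower-order terms can destroy well-posedness (Ivrii and Petkov, 1974). Métivier (2005) proves nonlinear ill-posedness for non-hyperbolic systems. We give a direct proof through a monotone quantity. Our positive result uses energy estimates that are uniform in a singular limit, in the tradition of Klainerman and Majda (1981).

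## 3 METHOD

### 3.1 Free-form Flows

Let $q=e^{-V}$ be the data density and $p=e^{-U}$ the latent density. Both are smooth and positive, on $\mathbb R^d$ or on a flat torus $\mathbb T^d$. On the torus, every map is the identity plus a periodic function, which corresponds to a global skip connection.

For an encoder $f$ and a decoder $g$, write $J_f=Df(x)$ and $J_g=Dg(f(x))$. Let $\mathtt{SG}$ be the stop-gradient and let the probe $v$ satisfy $\mathbb E[vv^T]=I$. The loss of Draxler et al. (2024) is

$$\mathcal L^{\rm tr}=\mathbb E_{x\sim q,\,v}\Big[U(f(x))-v^TJ_f\,\mathtt{SG}(J_gv)+\beta\,|g(f(x))-x|^2\Big].$$

### 3.2 Least-Squares Surrogate

We propose

$$\mathcal L^{\rm sq}=\mathbb E_{x\sim q,\,v}\Big[U(f(x))+\tfrac12\big|J_f\,\mathtt{SG}(J_gv)-2v\big|^2+\beta\,|g(f(x))-x|^2\Big].$$

Up to a constant, $\mathcal L^{\rm sq}-\mathcal L^{\rm tr}=\frac12\mathbb E\|J_f\,\mathtt{SG}(J_g)-I\|_F^2$. When $g=f^{-1}$, the two losses have the same gradient for every sample and every probe.

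> **Algorithm 1.** Least-squares loss for one sample $x$.
>
> 1. Draw $v$ and set $z\leftarrow f(x)$.
> 2. $\hat x,\,v_1\leftarrow\mathtt{jvp}(g,z,v)$.
> 3. $v_2\leftarrow J_f\,\mathtt{SG}(v_1)$, by one $\mathtt{jvp}$ through $f$.
> 4. Return $U(z)+\frac12|v_2-2v|^2+\beta|\hat x-x|^2$.

As before, there is one Jacobian product per network.

### 3.3 Training Dynamics

Let $\varrho=f_\#q$ be the density of the latent codes. Each network follows its negative functional gradient in the $L^2$ space of its own inputs. For the encoder this is $L^2(q)$, with learning rate $1$. For the decoder it is $L^2(\varrho)$, with learning rate $\eta$. For a matrix field $N$ we write $(\operatorname{div}N)_i=\sum_j\partial_jN_{ji}$.

**Theorem 3.1.** *While $f$ is a diffeomorphism, put $y=f^{-1}$, $M=(Dy)^{-1}Dg$ and $\lambda=2\beta\eta$. Then $\varrho=q(y)\det Dy$, and training is the system*

$$\partial_ty=-Dy\,w,\qquad \partial_tg=\lambda(y-g),\qquad w=-\nabla U-\varrho^{-1}\operatorname{div}(\varrho N)-2\beta\,Dg^T(g-y),\tag{1}$$

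*where $N=M$ for $\mathcal L^{\rm tr}$ and $N=2M-MM^T$ for $\mathcal L^{\rm sq}$.*

Here $M=J_fJ_g$, and $w$ is the velocity of the codes: $\partial_tf=w\circ f$. An encoder that starts near the identity and moves continuously in $C^1$ is a diffeomorphism for some time, so (1) governs the start of every such training run.

## 4 THEORY

We first show that (1) is ill-posed for the trace surrogate. We then prove well-posedness and convergence for the least-squares surrogate, and finally turn to finite architectures. All proofs are in Appendix A.

### 4.1 Ill-Posedness of the Trace Surrogate

Let $d\ge2$, let $p$ be the standard normal density, and put $r^2=x_1^2+x_2^2$. For $\tau,r_0>0$ consider

$$q(x)\propto p(x)\exp\Big(-\frac{\tau}{8r_0^2}\,(r^2-r_0^2)^2\Big).\tag{2}$$

This density is strongly log-concave for $\tau<2$ and ring-shaped for $\tau>2$. Call a map *equivariant* if it commutes with rotations of $(x_1,x_2)$ and with the sign change of $(x_3,\dots,x_d)$. A *twist* is an equivariant map that only rotates $(x_1,x_2)$, by an angle that may vary from circle to circle. Twists preserve $p$, $q$ and volume.

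**Theorem 4.1.** *Let $q$ be given by (2) with $r_0^2=3$ and any $\tau>0$. There are smooth twists $g_0$, equal to the identity outside a fixed ball and arbitrarily close to it in $C^\infty$, with the following property. For all $\beta,\eta,T>0$, training with $\mathcal L^{\rm tr}$ from $(f_0,g_0)=(g_0^{-1},g_0)$ has no equivariant $C^5$ solution on $[0,T]$. Consequently, on every time interval it has either no $C^5$ solution or more than one.*

The initial pair has zero reconstruction loss and the same likelihood as the identity. The obstruction is local. No equivariant solution exists even in a neighborhood of the circle $\{r=r_0,\ x_3=\dots=x_d=0\}$, so the tails of $p$ and $q$ play no role.

To see the mechanism, let $\psi(t,r)$ be the angle by which the decoder rotates. We show that it obeys an exact equation

$$\psi_{tt}-\sigma\psi_{tr}+\mu\psi_r=b\,\psi_t,\tag{3}$$

whose coefficients depend on the solution. The characteristic speeds are $0$ and $-\sigma$. Where they coincide, the leading part is $\psi_{tt}+\mu\psi_r=0$, and a mode of frequency $k$ grows like $\exp(t\sqrt{|\mu k|/2})$. The reconstruction loss supplies damping through $b$, but this damping does not grow with $k$.

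The instability is not confined to $r_0^2=3$. That value is where the following exponent becomes infinite.

**Proposition 4.2.** *Let $r_0^2>3$ and $\tau,\beta,\eta>0$. Near the circle and for a short time, training with $\mathcal L^{\rm tr}$ has an analytic solution starting from the identity. Linearize about it, and at a time $t_1>0$ apply the same infinitesimal twist $k^{-1}\sin(k(r-r_0))$ to $g$ and $f^{-1}$. Then, for small $t_2>t_1$,*

$$\lim_{k\to\infty}\frac{\psi_r(t_2,r_0)}{\psi_r(t_1,r_0)}=\Big(\frac{t_2}{t_1}\Big)^{2/(r_0^2-3)}\big(1+O(t_2)\big).$$

The gain is unbounded as $t_1\to0$, and its exponent depends on neither $\beta$ nor $\eta$.

### 4.2 Well-Posedness of the Least-Squares Surrogate

**Theorem 4.3.** *Let $f_0,g_0$ be smooth diffeomorphisms of $\mathbb T^d$ and let $\beta,\eta>0$. Training with $\mathcal L^{\rm sq}$ has a unique smooth solution for a positive time. It continues as long as $y$ and $g$ stay bounded in $C^3$ with Jacobian determinants bounded away from zero. With $E=M-I$, the code density satisfies*

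$$\partial_t\varrho=\operatorname{div}(\varrho\nabla U)+\sum_{i,j}\partial_i\partial_j\big(\varrho\,(I-EE^T)_{ij}\big)+2\beta\operatorname{div}\big(\varrho\,Dg^T(g-y)\big).\tag{4}$$

The square has two effects. It makes the encoder equation strictly parabolic, also in the measure-preserving directions. It also gives

$$N=I+(E-E^T)-EE^T,\tag{5}$$

so the first-order error of the surrogate is antisymmetric and does not move the density.

### 4.3 Global Convergence

Let $\Delta_ph=p^{-1}\operatorname{div}(p\nabla h)$ and let $\lambda_1>0$ be the spectral gap of $-\Delta_p$ on $\mathbb T^d$. We write $\|\cdot\|_k$ for the $H^k$ norm and $|\cdot|_k$ for the $C^k$ norm. The norm of a map means that of its periodic part. Fix an integer $s>d/2+6$.

**Theorem 4.4.** *Let $p,q$ be smooth positive densities on $\mathbb T^d$, let $R\ge1$ and let $0<\nu<\lambda_1$. There are $\eta_0$ and $C$, depending only on these, for which the following holds. Let*

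$$\beta>0,\qquad\eta\ge\eta_0\max(1,1/\beta).$$

*Let $f_0$ be a smooth diffeomorphism and $g_0$ a smooth map with*

$$\|f_0^{-1}\|_{s+1}\le R,\qquad\det Df_0^{-1}\ge1/R,\qquad\|g_0-f_0^{-1}\|_{s+1}\le R/(\beta\eta),$$

*for instance $f_0=g_0=\mathrm{id}$. Then training with $\mathcal L^{\rm sq}$ has a unique smooth solution for all $t\ge0$, and:*

1. *$f(t)$ and $g(t)$ are diffeomorphisms for all $t$.*
2. *There is a $C^3$ diffeomorphism $g_\infty$ with $(g_\infty)_\#p=q$ such that*
$$|g(t)-g_\infty|_3+|f(t)-g_\infty^{-1}|_3\le Ce^{-\nu t}.$$
3. *The generated density $p_t=g(t)_\#p$ satisfies*
$$\sup|\log(q/p_t)|\le Ce^{-\nu t},\qquad\mathcal D_{\rm KL}(q\,\|\,p_t)\le Ce^{-2\nu t}.$$
4. *Let $h^0$ solve $\partial_th^0=\Delta_ph^0$ with $h^0(0)=(f_0)_\#q/p$. Let $f^0$ be the probability flow, $\partial_tf^0=-(\nabla\log h^0)\circ f^0$ with $f^0(0)=f_0$. Then*
$$\sup_t|f(t)-f^0(t)|_0\le C\big(\eta^{-1}+(\beta\eta)^{-1/2}\big).$$

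The limit is exact at finite $\beta$ and $\eta$. The data may have any number of modes: $q$ affects $\eta_0$ and $C$, but the rate is set by the latent distribution alone. Statement 4 identifies which of the many exact flows is selected. It is close to the one that a diffusion model computes by integrating an ODE.

The ratio $\eta$ can be traded for a choice of units. Multiplying the data by $\eta^{-1/2}$ turns (1) into the same system with equal learning rates and weight $\beta\eta$. So after one fixed rescaling of the data, the theorem covers equal learning rates and all sufficiently large reconstruction weights.

The example of Theorem 4.1 is local and can be placed on a large torus. There, with the same data, initialization and hyperparameters, $\mathcal L^{\rm sq}$ converges while $\mathcal L^{\rm tr}$ has no $C^5$ solution that is equivariant near the circle.

### 4.4 Finite Architectures

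Let both networks range over $\mathrm{id}+\mathcal F_n$, where $\mathcal F_n$ is a finite-dimensional space of vector fields. Training now projects the two functional gradients orthogonally onto $\mathcal F_n$, which is natural gradient descent in the $L^2$ metrics above. Call the solution $(f_n,g_n)$.

**Theorem 4.5.** *Fix $\beta,\eta,T>0$.*

1. *In the setting of Theorem 4.1, let $\mathcal F_n$ be increasing spaces of equivariant $C_c^\infty$ fields whose union is dense among all such fields. Train with $\mathcal L^{\rm tr}$ from pairs converging locally uniformly to $(f_0,g_0)$. Then the $C^6([0,T]\times\mathbb R^d)$ norm of $(f_n-\mathrm{id},g_n-\mathrm{id})$ tends to infinity. It counts as infinite if the solution breaks down before $T$.*
2. *In the setting of Theorem 4.4, let $\mathcal F_n$ consist of the trigonometric polynomials of degree at most $n$. Train with $\mathcal L^{\rm sq}$ from the Fourier truncations of $(f_0,g_0)$. Then for all $j$ and $k$,*
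$$\sup_{t\le T}\big(|f_n-f|_k+|g_n-g|_k\big)=O(n^{-j}).$$

With $\mathcal L^{\rm sq}$, a single choice of $\beta$ and $\eta$ therefore reaches any prescribed KL error in all sufficiently large Fourier architectures. With $\mathcal L^{\rm tr}$, no choice keeps the networks of statement 1 regular as they grow.

## 5 CONCLUSION

On the functional level, a large reconstruction weight does not justify replacing the inverse Jacobian by the decoder's Jacobian. The trace surrogate can amplify measure-preserving perturbations so strongly that training is ill-posed. The least-squares surrogate removes this instability, and training with it provably produces an exact normalizing flow without any constraint that enforces invertibility.

Our results concern continuous time, population losses and $L^2$ gradients. A fixed network resolves only a limited range of frequencies, so Theorem 4.1 does not conflict with the empirical success of free-form flows. Theorem 4.4 is proved on the torus, with constants that depend on the dimension. We have not proved it for a Gaussian latent on $\mathbb R^d$, and we have not tested the new loss experimentally.

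---

# Supplementary Materials

## OVERVIEW

- A.1: The training dynamics (Theorem 3.1).
- A.2: Ill-posedness (Theorem 4.1 and Proposition 4.2).
- A.3: Well-posedness (Theorem 4.3).
- A.4: Global convergence (Theorem 4.4).
- A.5: Finite architectures (Theorem 4.5).

Auxiliary notation is local to each subsection. The positive constants $c,C$ may change from line to line.

## A THEORETICAL CLAIMS

### A.1 Training Dynamics

*Proof of Theorem 3.1.* Vary $f$ in the direction $\chi\circ f$. Since $J_g$ is frozen, $M=J_fJ_g$ varies by $D\chi\,M$. After averaging over $v$, the trace surrogate varies by $-\operatorname{tr}(D\chi\,M)$. The least-squares surrogate varies by

$$\operatorname{tr}\big((M-2I)^TD\chi\,M\big)=-\operatorname{tr}\big(D\chi\,(2M-MM^T)\big).$$

In the variable $z=f(x)$, the variation of either loss is therefore

$$\int\varrho\,\big[\nabla U\cdot\chi-\operatorname{tr}(D\chi\,N)+2\beta(g-y)\cdot Dg\,\chi\big]=-\int\varrho\,w\cdot\chi .$$

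Hence $\partial_tf=w\circ f$. Differentiating $y\circ f=\mathrm{id}$ gives $\partial_ty=-Dy\,w$. The decoder receives a gradient only from $\beta\int\varrho|g-y|^2$, and in $L^2(\varrho)$ this gradient is $2\beta(g-y)$. ∎

We will use the following observation twice. We have $\varrho M=q(y)\operatorname{adj}(Dy)Dg$, and Piola's identity states that $\operatorname{div}\operatorname{adj}(Dy)=0$. Therefore

$$\operatorname{div}(\varrho M)\ \text{ is a function of }\ y,\ Dy,\ Dg,\ D^2g\ \text{ only.}\tag{6}$$

### A.2 Ill-Posedness

*Proof of Theorem 4.1.*

**Step 1: The initialization.** Write $z=(re^{i\theta},\bar z)\in\mathbb C\times\mathbb R^{d-2}$. Fix a nonzero $\chi\in C_c^\infty((2,3))$. Put $\ell_j=8^{-j}$, $\alpha_\ell=\exp(-\ell^{-1/40})$ and

$$\psi_0(r)=\sum_{j\ge j_0}\alpha_{\ell_j}\,\chi\Big(\frac{r_0-r}{\ell_j}\Big).$$

This function is smooth, vanishes to infinite order at $r_0$, and tends to $0$ in $C^\infty$ as $j_0\to\infty$. Let $g_0$ rotate by $\psi_0(r)$ times an even cutoff in $\bar z$ that equals $1$ near $0$. We take $j_0$ large enough that $\|Dg_0^{-1}-I\|\le\frac12$.

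Fix $\beta,\eta>0$. Suppose that $(y,g)$ is an equivariant $C^5$ solution near the circle with $y(0)=g(0)=g_0$. Constants below may depend on this solution.

**Step 2: The twist equation.** Write the $\mathbb C$-components of $y$ and $g$ as

$$y_\perp=Ae^{i(\theta+\varphi)},\qquad g_\perp=Be^{i(\theta+\psi)},$$

with $A,B,\varphi,\psi$ independent of $\theta$. Put $\mathsf s=\sin(\psi-\varphi)$ and $\mathsf c=\cos(\psi-\varphi)$. Primes denote $\partial_r$.

We work on the plane $\bar z=0$. By equivariance, $w$ is tangent to this plane and the Jacobians are block diagonal on it. In the frame $(e_r,e_\theta)$, the first block of $Dy$ is the rotation by $\varphi$ times $\begin{pmatrix}A'&0\\A\varphi'&A/r\end{pmatrix}$, and likewise for $Dg$. Hence

$$M_{11}=\frac{\mathsf cB'-\mathsf sB\psi'}{A'},\qquad M_{12}=-\frac{\mathsf sB}{rA'},\qquad M_{21}=-r\varphi'M_{11}+\frac rA(\mathsf sB'+\mathsf cB\psi').$$

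The angular component of $w$ is

$$w_2=-\frac{(r\varrho M_{12})'}{r\varrho}-\frac{M_{21}}r-\frac{2\beta AB\,\mathsf s}r-\frac1\varrho\sum_{k\ge3}\partial_k\big(\varrho\,e_k\cdot Me_\theta\big).$$

For the last sum, note that rotation equivariance gives $r\,Dy\,e_\theta=(iy_\perp,0)$ and $r\,Dg\,e_\theta=(ig_\perp,0)$, also off the plane. For $k\ge3$ it follows that

$$e_k\cdot Me_\theta=-\frac{\mathsf sB}{rA}\;e_k\cdot(Dy)^{-1}(y_\perp,0).$$

The last factor vanishes on the plane, so there the sum is $\mathsf s$ times a continuous function. Writing $O(\mathsf s)$ for such terms, we get

$$w_2=\frac{\mathsf cB}{rA'}(\psi'-\varphi')+M_{11}\varphi'-\frac{\mathsf cB}A\psi'+O(\mathsf s).$$

The first equation of (1) reads $A_t=-A'w_1$ and $\varphi_t=-\varphi'w_1-w_2/r$. Thus $\varphi_t=\sigma\varphi'-\gamma\psi'+O(\mathsf s)$, where

$$\sigma=\frac{A_t}{A'}+\frac{\mathsf cB}{r^2A'}-\frac{M_{11}}r,\qquad\gamma=\frac{\mathsf cB}r\Big(\frac1{rA'}-\frac1A\Big).$$

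The second equation of (1) gives $\psi_t=-\lambda(A/B)\,\mathsf s$, so every $O(\mathsf s)$ term is a continuous multiple of $\psi_t$. Applying $\partial_t-\sigma\partial_r$ to this identity yields (3), with $b$ continuous and

$$\mu=\lambda(A/B)\,\mathsf c\,(\gamma-\sigma).$$

Both $\sigma$ and $\mu$ are $C^4$.

**Step 3: The coefficients at $(0,r_0)$.** By (6), $\partial_ty$ is a function of $z,y,Dy,g,Dg,D^2g$, while $\partial_tg=\lambda(y-g)$. Consider the space-time derivatives of $y$ up to order $4$ and of $g$ up to order $5$, at $t=0$ on the circle. By induction on the number of time derivatives, they are determined by the Taylor series of the initial data, which is that of the identity.

We may therefore compute them from the formal power series solution that starts at the identity. This solution has $\varphi=\psi=0$ and leaves $\bar z$ unchanged. For it, $M_{11}=B'/A'$, $M_{22}=B/A$, $r\varrho=q(A)AA'$ and

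$$w_1=-r-\frac{(r\varrho M_{11})'}{r\varrho}+\frac{M_{22}}r-2\beta B'(B-A).$$

So (1) and the definition of $\sigma$ become

$$A_t=B''+A'\,\Xi,\qquad B_t=\lambda(A-B),\qquad\sigma=\Xi+\frac{B''-B'/r+B/r^2}{A'},\tag{7}$$

$$\Xi=r+B'\Big(\frac1A-V'(A)\Big)-\frac B{rA}+2\beta B'(B-A).$$

Put $\omega(r)=r-V'(r)=\tau r(r_0^2-r^2)/(2r_0^2)$. At $r_0$ we have $\omega=0$, $\omega'=-\tau$ and $\omega''=-3\tau/r_0$. Expand

$$A=r+ta_1+t^2a_2+t^3a_3+\cdots,\qquad B=r+t^2b_2+t^3b_3+\cdots.$$

At the identity, $\Xi=\omega$, $\partial_A\Xi=-(V''+2\beta)$ and $\partial_{B'}\Xi=1/r-V'$. Therefore

$$a_1=\omega,\qquad2a_2=\omega\,(2\omega'-1-2\beta),\qquad2b_2=\lambda\omega,\qquad3b_3=\lambda(a_2-b_2).$$

All four functions vanish at $r_0$. Let $\mathsf L\phi=\phi''(r_0)-r_0\phi'(r_0)$. Evaluating (7) at $r_0$ gives $3a_3=\mathsf Lb_2+b_2'/r_0$ and

$$\sigma(t,r_0)=t^2\,\mathsf Lb_2+t^3\Big[\mathsf Lb_3+\tau\Big(b_2''-\frac{b_2'}{r_0}\Big)-(1+\tau+2\beta)a_3\Big]+O(t^4).$$

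Moreover,

$$\mathsf Lb_2=\frac{\lambda\tau(r_0^2-3)}{2r_0},\qquad\sigma_r(0,r_0)=-\tau,\qquad\mu(t,r_0)=\frac{\lambda\tau}{r_0}\,t+O(t^2).\tag{8}$$

Now use $r_0^2=3$. The $t^2$ term vanishes. The three terms in the bracket equal $2\lambda\tau^2/r_0$, $-\lambda\tau^2/r_0$ and $\lambda\tau(1+\tau+2\beta)/(6r_0)$. Hence

$$\sigma(t,r_0)=\frac{\lambda\tau(1+2\beta+7\tau)}{6r_0}\,t^3+O(t^4).\tag{9}$$

The leading coefficient is positive for all $\beta$ and $\eta$.

**Step 4: Each bump stays localized.** Take $\ell=\ell_j$ small and put $T_\ell=\ell^{3/10}$. Consider the box $0\le t\le T_\ell$, $\ell\le r_0-r\le4\ell$, whose base meets only the $j$-th bump of $\psi_0$. By (8) and (9), on this box

$$c(\ell+t^3)\le\sigma\le C(\ell+t^3),\qquad|\sigma_t|+\Big|\mu-\frac{\lambda\tau}{r_0}t\Big|\le C(\ell+t^2),\tag{10}$$

with constants independent of $\ell$. With $S=\psi_t-\sigma\psi_r$, equation (3) takes the diagonal form

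$$(\partial_t-\sigma\partial_r)\psi_t=b\psi_t-\frac\mu\sigma(\psi_t-S),\qquad\partial_tS=b\psi_t-\frac{\mu+\sigma_t}\sigma(\psi_t-S).\tag{11}$$

Within the box, its characteristics move by at most $C(\ell T_\ell+T_\ell^4)=o(\ell)$. Let $I_\ell=\{\frac32\ell\le r_0-r\le\frac72\ell\}$. Integration along characteristics and Grönwall's inequality give two facts.

- $\psi_t=0$ at the endpoints of $I_\ell$ for all $t\le T_\ell$, because $\psi_t$ and $S$ vanish initially within distance $\ell/2$ of them.
- For fixed $K$ and $t\le K\ell$, we have $|\psi_r|\le C_K\alpha_\ell/\ell$ on $I_\ell$. Indeed, in this range $\sigma$ is comparable to $\ell$ and the coefficients of (11) are bounded independently of $\ell$, while initially $\psi_t=0$ and $|S|\le C\alpha_\ell$.

**Step 5: Each bump grows too fast.** Let $W=e^{(r-r_0)/\ell}$, which lies between $e^{-4}$ and $1$ on $I_\ell$. Define

$$Q(t)=\int_{I_\ell}W\big(\tfrac12\sigma\psi_r^2-\psi_t\psi_r\big)\,dr .$$

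Since $\psi_t(0)=0$, we have $Q(0)\ge c\alpha_\ell^2$. Equation (3) and one integration by parts give

$$\dot Q=\int_{I_\ell}W\Big[\big(\mu+\tfrac12\sigma_t\big)\psi_r^2-b\psi_t\psi_r+\frac{\psi_t^2}{2\ell}\Big]dr\ \ge\int_{I_\ell}W\Big[(c_1t-C_1\ell)\psi_r^2+\frac{\psi_t^2}{4\ell}\Big]dr,$$

where the inequality uses (10) and Young's inequality. Set $K=2C_1/c_1$. On $[0,K\ell]$, Step 4 shows that $Q$ loses at most $C\ell\alpha_\ell^2$. Afterwards $Q$ is nondecreasing. So $Q(T_\ell/2)\ge c\alpha_\ell^2$.

On $[T_\ell/2,T_\ell]$ we have $\sigma\le CT_\ell^3$, and therefore

$$Q\le C\big(T_\ell^2+\sqrt{\ell/T_\ell}\,\big)\int_{I_\ell}W\big(T_\ell\psi_r^2+\ell^{-1}\psi_t^2\big)\,dr\le C\ell^{7/20}\,\dot Q .$$

It follows that

$$Q(T_\ell)\ge c\exp\big(c\,\ell^{-1/20}-2\ell^{-1/40}\big)\to\infty\qquad(j\to\infty).$$

But $\psi$ is $C^1$, so $|Q|\le C\ell$. This contradiction shows that there is no equivariant solution.

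Finally, the system and the initial data are invariant under the symmetry group. Any $C^5$ solution fails to be equivariant, so conjugating it by a suitable symmetry produces a different solution. ∎

*Proof of Proposition 4.2.* System (7) is an analytic first-order system for $(A,B,B')$. The Cauchy–Kovalevskaya theorem gives the solution near $(0,r_0)$. Equation (3) is homogeneous in $\psi$, so the linearized twist solves (3) with the coefficients of this solution. By (8), for small $t>0$,

$$\sigma(t,r_0)>0,\qquad\frac\mu\sigma(t,r_0)=\frac2{(r_0^2-3)\,t}+O(1).$$

On a thin rectangle around $[t_1,t_2]\times\{r_0\}$, set

$$\tilde\psi=k^{-1}\sin(k(r-r_0))\exp\int_{t_1}^t\frac\mu\sigma\,dt'.$$

This function satisfies (3) and the initial conditions up to errors $O(1/k)$. The diagonal form (11) then gives $\psi_r-\tilde\psi_r=O(1/k)$ at $(t_2,r_0)$, provided the rectangle contains the backward characteristics from that point.

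It remains to secure this proviso. We have $\sigma(t,r)=\sigma(t,r_0)-(\tau+o(1))(r-r_0)$, so $\sigma>0$ wherever $r-r_0\le ct^2$. The backward characteristic from $(t_2,r_0)$ stays in $0\le r-r_0\le Ct_2^3$. Thus the argument applies whenever $t_1\ge C't_2^{3/2}$, and this is the range of small times for which the proposition is asserted. The ratio $t_2/t_1$ is unbounded in this range, so the gain is unbounded as $t_1$ and $t_2$ tend to $0$. ∎

### A.3 Well-Posedness

*Proof of Theorem 4.3.* We have $\partial_jM=(Dy)^{-1}(\partial_jDg-\partial_jDy\,M)$. Together with (6), this turns the first equation of (1) into

$$\partial_ty=\sum_{i,j}(MM^T)_{ij}\,\partial_i\partial_jy+\mathcal G(z,y,Dy,g,Dg,D^2g),$$

with $\mathcal G$ smooth. The principal part is the same scalar operator for each component of $y$. It is uniformly elliptic under the stated bounds. The second equation gives

$$g(t)=e^{-\lambda t}g_0+\lambda\int_0^te^{-\lambda(t-t')}y(t')\,dt'.\tag{12}$$

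Substitute (12), freeze $MM^T$ at $t=0$, and move the difference to the right-hand side. Consider a ball of maps $y$ with $y(0)=y_0$ in the parabolic Hölder space $C^{1+1/4,\,2+1/2}([0,T]\times\mathbb T^d)$. On this ball, $y\mapsto(y,Dy,g,Dg,D^2g)$ is Lipschitz into $C^{1/4,\,1/2}$ with a constant that tends to $0$ with $T$. For $D^2g$ this is due to the time integral in (12). The right-hand side has the same property.

The Schauder estimate for scalar parabolic equations (Krylov, 1996, Chapters 8–9) and the contraction principle give a unique solution. For fixed $\beta$ and $\eta$, its time of existence depends only on the $C^3$ norms and determinant bounds of the initial data. This is the continuation criterion. Spatial difference quotients solve a linear system of the same form, so the same estimate gives smoothness by induction.

Equation (4) is the continuity equation $\partial_t\varrho=-\operatorname{div}(\varrho w)$ combined with (5), since $\sum_{ij}\partial_i\partial_j$ annihilates antisymmetric matrix fields. ∎

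### A.4 Global Convergence

We use the Moser inequalities (Taylor, 2011, Chapter 13, Section 3). For $|\alpha|+|\alpha'|\le k$,

$$\|\partial^\alpha\phi\;\partial^{\alpha'}\chi\|_0\le C\big(|\phi|_0\|\chi\|_k+\|\phi\|_k|\chi|_0\big).\tag{13}$$

If $\phi$ takes values in a fixed compact set near which $F$ is smooth, then $\|F(z,\phi)\|_k\le C(1+\|\phi\|_k)$. The $1$ can be dropped if $F(z,0)=0$.

*Proof of Theorem 4.4.* Put

$$\varepsilon=1/\lambda,\qquad\kappa=1/\eta,\qquad\delta=\kappa+\sqrt\varepsilon,\qquad\theta(t)=e^{-\nu t}.$$

Taking $\eta_0$ large makes $\delta$ as small as needed. Define

$$P=(Dy)^{-1},\quad e=g-y,\quad u=e/\varepsilon,\quad h=\varrho/p,\quad m=\log\frac{q(g)\det Dg}p .$$

Then $E=P\,De$, and (1) reads

$$y_t=-Dy\,w,\qquad g_t=-u,\qquad\varepsilon u_t+u=Dy\,w,\tag{14}$$

$$w=-\nabla\log h-\varrho^{-1}\operatorname{div}\big(\varrho(E-E^T-EE^T)\big)-\kappa\,Dg^Tu.\tag{15}$$

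Let $w^0=-\nabla\log h^0$. The spectral gap and the maximum principle give $|w^0|_3\le K\theta$, with $K$ depending only on $p,q,R$. At $t=0$, (15) gives $|w-w^0|_3\le C\delta$. Suppose that the solution exists on $[0,T]$ and satisfies

$$|w|_3\le(K+2)\,\theta\qquad\text{on }[0,T].\tag{H}$$

We will improve $K+2$ to $K+1$. No constant below depends on $T$, $\varepsilon$ or $\kappa$.

**Step 1: Low norms.** The encoder is $f_0$ composed with the flow of $w$, and $\int_0^T|w|_3\,dt\le C$. Hence $|y|_3+|P|_2+|\log h|_2\le C$. Duhamel's formula for the last equation of (14) gives

$$|u|_2\le C\theta,\qquad|e|_2+|E|_1\le C\varepsilon\theta.\tag{16}$$

In particular $\det Dg\ge c$. We also have

$$m-\log h=V(y)-V(g)+\log\det(I+E),\tag{17}$$

so (15), (16) and (H) give $|\nabla m|_0\le C\theta$.

**Step 2: Principal terms.** We separate the high norms that should stay bounded from those that should decay:

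$$X=1+\|y\|_s+\|g\|_s+\sqrt\varepsilon\,\|g\|_{s+1},\qquad Y=\|h-1\|_s+\|m\|_s+\|u\|_{s-1}+\|e\|_{s+1}.$$

Put $Z=Y+|u|_2X$. Interpolation and the identity $y=g-e$ give

$$\|e\|_s\le C\sqrt\varepsilon\,Y,\qquad\|y\|_{s+1}\le Y+\varepsilon^{-1/2}X,\qquad|e|_2\,(1+\|y\|_{s+1})\le C\sqrt\varepsilon\,Z.\tag{18}$$

By (18) and the Moser inequalities, two kinds of expression are small.

- **(a)** A smooth function of $(z,y,Dy,D^2y,e,De)$ that vanishes at $(e,De)=0$ has $H^{s-1}$ norm at most
$$C\|e\|_s+C|e|_1(1+\|y\|_{s+1})\le C\sqrt\varepsilon\,Z.$$
- **(b)** A smooth function of $(z,y,Dy,e,De)$ that vanishes to second order at $(e,De)=0$ has $H^s$ norm at most
$$C|e|_1\|e\|_{s+1}+C|e|_1^2(1+\|y\|_{s+1})\le C\varepsilon Z.$$

By (17), $m-\log h$ equals $\operatorname{tr}E-\nabla V(y)\cdot e$ up to a term of kind (b). So does

$$-\varepsilon m_t=\operatorname{tr}\big((Dg)^{-1}De\big)-\nabla V(g)\cdot e.$$

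The second derivatives of $e$ cancel in $\operatorname{div}E-\nabla\operatorname{tr}E$ and in $\operatorname{div}E^T-P\Delta e$, so both are of kind (a). Therefore (15) becomes

$$w=-\nabla m+\operatorname{div}E^T-\kappa\,Dg^Tu+F_0,\qquad\|F_0\|_{s-1}\le C\sqrt\varepsilon\,Z,\tag{19}$$

where $F_0$ consists of terms of kind (a) and first derivatives of terms of kind (b). It follows that

$$\|w-P\Delta e\|_{s-1}\le C\|m\|_s+C\delta Z,\qquad|w-P\Delta e|_0\le|\nabla m|_0+C\delta|u|_2,\qquad\|w\|_{s-1}\le CZ.$$

Equation (4), the two expansions for $m$, and (14) now give three linear equations:

$$\begin{aligned}h_t-\Delta_ph&=F_1,&\|F_1\|_{s-2}&\le C\delta Z,\\ \varepsilon m_t+m&=\log h+F_2,&\|F_2\|_s&\le C\delta Z,\\ e_t+(\varepsilon^{-1}-\Delta)e&=F_3,&\|F_3\|_{s-1}&\le C\big(\|m\|_s+|\nabla m|_0X+\delta Z\big).\end{aligned}\tag{20}$$

Here $F_3=Dy\,(w-P\Delta e)$, and

$$F_1=p^{-1}\operatorname{div}\big(\kappa\varrho\,Dg^Tu-\operatorname{div}(\varrho EE^T)\big)$$

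has mean zero under $p$.

**Step 3: Decay of $Y$.** For $a\in\{\nu/2,\nu\}$, write $[\![\phi]\!]^2=\int_0^Te^{2at}|\phi(t)|^2dt$. If $\dot x+\Lambda x=G$ with $\Lambda>a$, then Young's convolution inequality gives

$$(\Lambda-a)[\![x]\!]+(\Lambda-a)^{1/2}\sup_te^{at}|x|\le2(\Lambda-a)^{1/2}|x(0)|+2[\![G]\!].$$

Apply this to (20) mode by mode. For the first equation use the eigenfunctions of $\Delta_p$; this operator defines equivalent Sobolev norms, and $a<\lambda_1$. For the other two use Fourier modes, together with $\|\log h\|_s\le C\|h-1\|_s$. We obtain, in turn,

$$[\![\,\|h-h^0\|_s]\!]+\sup_te^{at}\|h-h^0\|_{s-1}\le C\delta[\![Z]\!],\tag{21}$$

$$[\![\,\|h-1\|_s+\|m\|_s]\!]\le C+C\delta[\![Z]\!],\tag{22}$$

$$[\![Y]\!]+\varepsilon^{-1/2}\sup_te^{at}\|e\|_{s-1}\le C+C\delta[\![Z]\!]+C[\![\,|\nabla m|_0X]\!].\tag{23}$$

Take $a=\nu/2$. By Step 1, $Z\le Y+C\theta X$ and $|\nabla m|_0\le C\theta$. For small $\delta$ we can absorb $C\delta[\![Y]\!]$ into the left side of (23). The argument applies to every $t\le T$ in place of $T$, so

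$$\int_0^t\theta^{-1}Y^2\le C+C\int_0^t\theta X^2.\tag{24}$$

**Step 4: Boundedness of $X$.** Let $\mathcal N=Y^2+YX+\theta X^2$, and note that $Z(Y+X)\le C\mathcal N$. Fix a multi-index with $|\alpha|=s$ and put $\zeta=P\,\partial^\alpha y$. For functions, $O(\cdot)$ refers to the $L^2$ norm.

Apply $\partial^\alpha$ to $y_t=-Dy\,w$. By (13), applied to $D^2y$ and $Dw$, the intermediate Leibniz terms are $O(\|w\|_{s-1}+\theta X)$. Since $|P_t|_0\le C\theta$,

$$\zeta_t+(w\cdot\nabla)\zeta=-\partial^\alpha w+O(Y+\theta X),$$

and hence

$$\tfrac12\tfrac d{dt}\|\zeta\|_0^2=-\langle\partial^\alpha w,\zeta\rangle+O(\mathcal N).\tag{25}$$

Both $\operatorname{div}\zeta$ and $\partial^\alpha\log h$ equal $\operatorname{tr}(P\,D\partial^\alpha y)+O(X)$. This proves the first of the following estimates; the other two follow from $y=g-e$:

$$\|\operatorname{div}\zeta\|_0\le C(Y+X),\qquad D\zeta=P\,D\partial^\alpha g+O(Y+X),\qquad\|\zeta\|_1\le C\varepsilon^{-1/2}(Y+X).\tag{26}$$

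We insert the four terms of (19) into (25).

*The gradient term* contributes $-\langle\partial^\alpha m,\operatorname{div}\zeta\rangle=O(\mathcal N)$.

*The remainder* contributes at most $C\|F_0\|_{s-1}\|\zeta\|_1\le C\mathcal N$.

*The term $\operatorname{div}E^T$* contributes $\langle\partial^\alpha E,D\zeta\rangle$. By (13) and (18), $\partial^\alpha E=P\,D\partial^\alpha e+O(\sqrt\varepsilon Z)$. Using (26) and $e=-\varepsilon g_t$,

$$\langle\partial^\alpha E,D\zeta\rangle=\langle P\,D\partial^\alpha e,\,P\,D\partial^\alpha g\rangle+O(\mathcal N)=-\frac\varepsilon2\frac d{dt}\|P\,D\partial^\alpha g\|_0^2+O(\mathcal N).$$

*The reconstruction term* contributes $\kappa\langle\partial^\alpha(Dg^Tu),\zeta\rangle$. By (13),

$$\partial^\alpha(Dg^Tu)=(D\partial^\alpha g)^Tu+Dg^T\partial^\alpha u+O(Z).$$

For the first part, integrate by parts:

$$\langle(D\partial^\alpha g)^Tu,\zeta\rangle=-\langle\partial^\alpha g,\;u\operatorname{div}\zeta+Du\,\zeta\rangle=O(\mathcal N).$$

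For the second, use $Dg\,\zeta=\partial^\alpha g-\varepsilon\partial^\alpha u+\varepsilon Du\,\zeta$ and $u=-g_t$:

$$\langle\partial^\alpha u,Dg\,\zeta\rangle=-\tfrac12\tfrac d{dt}\|\partial^\alpha g\|_0^2-\varepsilon\|\partial^\alpha u\|_0^2+\langle\partial^\alpha e,Du\,\zeta\rangle\le-\tfrac12\tfrac d{dt}\|\partial^\alpha g\|_0^2+C\mathcal N .$$

Summing over $\alpha$, we find that the energy

$$\mathcal E=\sum_{|\alpha|=s}\Big(\|P\,\partial^\alpha y\|_0^2+\varepsilon\|P\,D\partial^\alpha g\|_0^2+\kappa\|\partial^\alpha g\|_0^2\Big)$$

satisfies $\mathcal E(0)\le C$ and

$$\dot{\mathcal E}\le C\mathcal N\le C\big(\theta^{-1}Y^2+\theta X^2\big).$$

By (12), $\|g(t)\|_s\le\max(\|g_0\|_s,\sup_{t'\le t}\|y(t')\|_s)$. Hence $X(t)^2\le C(1+\sup_{t'\le t}\mathcal E(t'))$. Combining this with (24),

$$X(t)^2\le C+C\int_0^t\theta X^2 .$$

Since $\theta$ is integrable, Grönwall's inequality gives $X\le C$.

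**Step 5: Improving (H).** Recall that $H^{s-1}\subset C^5$. Because $X\le C$, we now have $Z\le CY$ and $|\nabla m|_0X\le C\|m\|_s$. Use (22) and (23) with $a=\nu$. They give $[\![Y]\!]\le C+C\delta[\![Y]\!]$, so $[\![Y]\!]\le C$ for small $\delta$. Then (21) and (23) yield

$$|h-h^0|_5+|e|_5\le C\delta\theta .$$

Since $|y|_5+|g|_5\le C$, Duhamel's formula also improves (16) to $|u|_3\le C\theta$. Inserting these bounds into (15),

$$|w-w^0|_3\le C\delta\theta.\tag{27}$$

For small $\delta$ this gives $|w|_3\le(K+1)\theta$. By continuity and the continuation criterion of Theorem 4.3, the solution is global and all the estimates hold for all time.

**Step 6: Conclusions.** The encoder is a diffeomorphism by Step 1. The decoder has $\det Dg>0$, so it is a covering map of the torus. It has degree one and is therefore a diffeomorphism. This is statement 1.

We have $|y_t|_3+|f_t|_3+|e|_3\le C\theta$, so $y$, $g$ and $f$ converge in $C^3$ at the stated rate. Since $h\to1$, the common limit $g_\infty$ of $y$ and $g$ satisfies $q(g_\infty)\det Dg_\infty=p$. This is statement 2.

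Next, $\log(q/p_t)\circ g=m$, and $|m|_0\le C\theta$ by (17). Bounding the KL divergence by the $\chi^2$ divergence gives

$$\mathcal D_{\rm KL}(q\,\|\,p_t)\le\int p\,(e^m-1)^2\le C\theta^2,$$

which is statement 3. Statement 4 follows from (27) and Grönwall's inequality, because $\int_0^\infty|w^0|_1\,dt\le C$. ∎

### A.5 Finite Architectures

*Proof of Theorem 4.5.*

**Statement 1.** Suppose that the norms stay bounded along a subsequence. By the Arzelà–Ascoli theorem, a further subsequence converges locally in $C^5$ to an equivariant pair $(f,g)$ with initial value $(f_0,g_0)$. For a short time $\sup\|Df-I\|<1$, so $f$ is a diffeomorphism.

The projected equations say that the residuals of the two functional gradient equations are orthogonal to $\mathcal F_n$. In the limit they are orthogonal to all equivariant test fields. The residuals are themselves equivariant, so they vanish. This contradicts Theorem 4.1.

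**Statement 2.** Let $S_n$ be Fourier truncation, acting on periodic parts. Put $a=f_n-S_nf$ and $b=g_n-S_ng$, which vanish at $t=0$. Let $\epsilon_n$ denote quantities that are $O(n^{-j})$ for every $j$, uniformly on $[0,T]$. All truncation errors of the smooth solution are of this kind. Constants may now depend on $\beta,\eta,T$.

As long as $\|a\|_0+\|b\|_1\le n^{-d-3}$, Bernstein's inequality gives $|a|_3+|b|_3=o(1)$. Then $f_n$ is a diffeomorphism with uniform bounds. With $J=Dg\circ f$ and $J_n=Dg_n\circ f_n$,

$$\|J_n-J\|_0+\|g_n\circ f_n-g\circ f\|_0\le C(\|a\|_0+\|b\|_1)+\epsilon_n .$$

The encoder equation has the weak form

$$\int q\,f_t\cdot\chi=-\int q\,\Big[\nabla U(f)\cdot\chi+(Df\,J-2I):(D\chi\,J)+2\beta(g(f)-x)\cdot J\chi\Big].$$

The pair $(f_n,g_n)$ satisfies the same identity for $\chi\in\mathcal F_n$. Subtract the two and take $\chi=a$. The leading term is $-\int q\,|Da\,J|^2$, and $J$ is uniformly invertible. Hence

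$$\frac d{dt}\int q|a|^2+c\|a\|_1^2\le C\big(\|a\|_0^2+\|b\|_1^2\big)+\epsilon_n.\tag{28}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal F_n$ in $L^2((f_n)_\#q)$. It is bounded on $H^1$ uniformly in $n$, because

$$\|\Pi\phi\|_1\le\|S_n\phi\|_1+Cn\|\phi-S_n\phi\|_0\le C\|\phi\|_1 .$$

With $y_n=f_n^{-1}$, the decoder equations give $b_t=\lambda\big(\Pi(y_n-S_ny)-b\big)$. The identity $(y_n-y)\circ f_n=y\circ f-y\circ f_n$ gives $\|y_n-y\|_1\le C\|f_n-f\|_1$. Therefore

$$\frac d{dt}\|b\|_1^2\le C\|b\|_1\big(\|a\|_1+\|b\|_1+\epsilon_n\big).$$

Add this to (28), absorb the term in $\|a\|_1$, and apply Grönwall's inequality. We get $\|a\|_0+\|b\|_1\le\epsilon_n$. For large $n$ this improves the assumed bound, which therefore holds on all of $[0,T]$. Bernstein's inequality then gives the claim in every $C^k$ norm. ∎
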